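# Dimension-Free Pessimism for Individualized Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much pessimism is needed to protect individual patients when a treatment rule is learned offline from a $p$-parameter Bayesian model. The method of Zhou, Qi, Shi and Li (2023) subtracts about $\sqrt p$ posterior standard deviations from every estimated outcome. We show that, after a common recentering of the parameter, a multiple of $\sqrt{\log(e/\gamma)}$ standard deviations protects all but a fraction $\gamma$ of patients, whatever the dimension and the number of treatments. In the Bayesian linear basis model, a single rule then has regret of order $\sqrt{p\log(e/\gamma)/n}$ simultaneously on all subgroups of mass at least $\gamma$ whose optimal treatments are covered. Earlier guarantees give $p/\sqrt n$ for every subgroup, or $\sqrt{p/n}$ for one prespecified population, or depend on the number of treatments. Our bound holds in finite samples, uses a number of posterior draws nearly linear in $p$, and is matched by a lower bound. We extend it to dynamic regimes and, asymptotically, to smooth nonlinear models.

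## 1 INTRODUCTION

A treatment rule is applied to one patient at a time. A small average regret is therefore of limited comfort if the loss falls on an identifiable group, or if the rule is deployed in a clinic with a different case mix. The concern is greatest with observational data and large treatment spaces, such as drug combinations, because an apparently excellent treatment may then be an artifact of estimation error.

Zhou et al. (2023) address this with Bayesian pessimism. They minimize the modeled outcome over a credible ellipsoid, separately for each state and action, and act greedily on the resulting lower bound $f_L$. Their Theorem 1 lets the sample size $n$ and the number of posterior draws $N$ tend to infinity. It bounds the average regret by $\mathbb E_{\pi^*}[Q-f_L]$, and by $\bar c\sqrt{p/n}$ in the Bayesian linear basis model (BLBM).

Their first inequality holds patient by patient, so it transfers to any population. The price is hidden in $\bar c$. As we prove below, this constant must grow like $\sqrt p$ if the bound is to hold uniformly in the true parameter. This article removes that factor while retaining a patientwise guarantee.

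### 1.1 Related Work

**Pointwise pessimism.** Lower confidence bounds were analyzed by Jin et al. (2021) and Rashidinejad et al. (2021). Zhang et al. (2025) developed a pessimistic model-based method for dynamic treatment regimes (DTRs). In linear models, a bound valid for all actions has a width of order $\sqrt p$ standard errors, as in Xiong et al. (2023). With $K$ actions, a union bound replaces $p$ by a logarithm of $K$ (see Lattimore and Szepesvári, 2020). This gives no gain for combinatorial treatments, where $\log K$ can be of order $p$.

**Population-level pessimism.** Zanette et al. (2021), Xie et al. (2021) and Li et al. (2022) instead minimize a policy's average value over a confidence set. Their results give the optimal rate $\sqrt{p/n}$ in linear models, up to logarithms. Nguyen-Tang and Arora (2024) and Liu et al. (2026) treat general function classes. These guarantees concern the one population for which the policy was optimized. Faster rates under margin or gap conditions appear in Hu et al. (2021) and Nguyen-Tang et al. (2023).

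**Guarantees for many groups.** Reweighting to serve overlapping groups is familiar from Blum and Lykouris (2020) and Kim et al. (2022). The closest idea to ours is that of Noarov et al. (2023), who produce one online forecast that is unbiased on the best-response events of many decision makers. They observe a fresh outcome in every round, whereas we have a single offline estimate.

**Tools.** We use Gaussian data fission (Neufeld et al., 2024; Leiner et al., 2025), exponential weights (Freund and Schapire, 1997), online gradient descent (Zinkevich, 2003), and scale-dependent thresholds in the manner of Lepski (1991).

### 1.2 Our Proposal and Contributions

We split pessimism into a shift of the parameter shared by all patients and a small individual penalty. Only the shared shift depends on the dimension. The table compares regret guarantees on a subgroup of mass $\gamma$ that is not specified in advance. The noise level, confidence level and coverage are held fixed.

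| Method | Subgroup regret |
|---|---|
| Credible ellipsoid (Zhou et al., 2023) | $p/\sqrt n$ |
| Union bound over $K$ actions | $\sqrt{p\log K/n}$ at best |
| Population-level pessimism | $\gamma^{-1}\sqrt{p/n}$, if the whole population is covered |
| **Theorem 1** | $\sqrt{p\log(e/\gamma)/n}$ |
| **Lower bound, Theorem 2** | $\sqrt{p\min\{p,\log(1/\gamma)\}/n}$ |

To our knowledge, Theorem 1 is the first patientwise guarantee whose degree of pessimism is free of both $p$ and $K$. It also yields mean square regret, and average regret under a gap, of order $p/n$ up to logarithms. The ellipsoid gives $p^2/n$ for both. For the worst-case average regret of one prespecified population, the population-level rate is already optimal and we do not improve it.

## 2 PRELIMINARIES

### 2.1 Bayesian Linear Basis Model

The data are $\mathcal D_n=\{s_i,a_i,r_i\}_{i=1}^n$. The mean reward is $Q(s,a)=f(s,a,w_0)$, where $f(s,a,w)=\phi(s,a)^\top w$ and $w\in\mathbb R^p$. Write $\phi_i=\phi(s_i,a_i)$, $\Lambda=\sum_i\phi_i\phi_i^\top$ and $\|x\|_M^2=x^\top Mx$.

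With Gaussian errors of variance $\sigma^2$ and a flat prior, the posterior is $\mathcal N(\widehat w,V)$. Here $\widehat w$ is the least squares estimate and $V=\sigma^2\Lambda^{-1}$. Define

$$\mathrm{sd}(s,a)=\|\phi(s,a)\|_V,\qquad \rho=\sigma\sqrt{p/n}.$$

Thus $\rho$ is the root mean square of the posterior standard deviation over the observed pairs.

For a possibly randomized policy $\pi$, let $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$. The regret of $\widehat\pi$ against $\pi$ in a population $\nu$ is

$$\mathrm{Reg}(\nu,\pi)=\int\{Q(s,\pi)-Q(s,\widehat\pi)\}\,d\nu(s).$$

The coverage coefficient $C(\nu,\pi)$ is the smallest $C\ge1$ such that

$$\mathbb E_{\nu,\pi}[\phi\phi^\top]\preceq C\Lambda/n. \tag{1}$$

It involves only the actions taken by $\pi$, and it does not require positivity.

Given a reference law $P$ on states and $\gamma\in(0,1]$, let

$$\mathcal P_\gamma(P)=\Big\{\nu\ll P:\int(d\nu/dP)^2dP\le1/\gamma\Big\}.$$

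This class contains $P(\cdot\,|\,G)$ for every subgroup $G$ with $P(G)\ge\gamma$. The reference law may be the empirical law of the patients to be treated, or any known law that dominates the populations of interest. Appendix A.2 covers the case where $P$ is known only through a sample.

### 2.2 The Pessimism Principle

As $N\to\infty$, the lower bound of Zhou et al. becomes

$$f_L(s,a)=\phi(s,a)^\top\widehat w-\{\chi^2_{1-\alpha}(p)\}^{1/2}\,\mathrm{sd}(s,a).$$

A typical standard deviation is $\rho$, so $Q-f_L$ is typically of order $\sigma p/\sqrt n$.

**A toy example.** Let $d$ divide $p$, and split the coordinates into $p/d$ blocks. A state is $s=(l,z)$, with a block $l$ and a vector $z\in\{-1,0,1\}^d$. An action $a\in\{-1,1\}^d$ sets $d$ drugs, except that a nonzero $z_i$ forces the setting of drug $i$.

The vector $\phi(s,a)$ vanishes outside block $l$. Its $i$th coordinate in that block is $\sqrt{p/d}\,a_i$ if $z_i=0$, and $\sqrt{p/d}\,z_i$ otherwise. Let $w_0=\theta\zeta$ with $\theta>0$ and $\zeta\in\{-1,1\}^p$. Let $P$ be uniform, and let $\nu_\zeta$ be uniform on

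$$G_\zeta=\{(l,z):z_i\in\{0,-\zeta_{l,i}\}\text{ for all }i\}.$$

Then $P(G_\zeta)=(2/3)^d$. Under $\nu_\zeta$ and the optimal policy $\pi^*$, the signs of the active features are independent and uniform, so $\mathbb E[\phi\phi^\top]=I$. Theorem 2 uses this example to show that no choice of the credible level can remove the factor $\sqrt p$.

## 3 BAYESIAN LEARNING WITH SHARED PESSIMISM

### 3.1 Basic Idea: Offline Contextual Bandit

The regret argument does not need a lower bound on $Q(s,a)$ at every action. It needs only a function $\underline f$ and a policy $\widehat\pi$ with $Q(s,\widehat\pi)\ge\max_a\underline f(s,a)$.

We build this pair through a repeated game. In each round, every patient responds greedily to a common parameter $u_j$. An independent noisy copy of $w_0$ then checks whether the response was overvalued, and overvalued patients gain weight. The parameter moves so as to lower the weighted value of the responses.

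The copies come from posterior draws. Producing $N$ of them multiplies each one's variance by $2N$, but averaging over the $N$ rounds cancels the factor $N$. Rounds are therefore statistically free. We can take enough of them to make the dimension-dependent optimization error negligible.

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$, and set

$$\ell=\log\frac e{\alpha\gamma},\qquad B^2=4p+8\log\frac2\alpha,\qquad \rho_k=2^k\rho,\qquad\lambda_k=\sqrt{\ell+k}.$$

Let $k(s,a)$ be the smallest integer $k\ge0$ with $\mathrm{sd}(s,a)\le\rho_k$, and let $\bar k=\max_{s,a}k(s,a)$. Write $\bar\lambda=\lambda_{\bar k}$ and $\mathcal A_k(s)=\{a:k(s,a)\le k\}$. Sums over $k$ run from $0$ to $\bar k$, and ties are broken in a fixed order.

**Algorithm 1: shared pessimism.**

**Input:** $\mathcal D_n$, $P$, $\alpha$, $\gamma$, and an integer $N\ge4B^2\bar\lambda^2$.

**Step 1.** Draw independent centered posterior samples $z_0,\dots,z_N\sim\mathcal N(0,V)$. With $\bar z=N^{-1}\sum_{j=1}^Nz_j$, set

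$$w^{(0)}=\widehat w+z_0,\qquad w^{(j)}=\widehat w-z_0+\sqrt{2N}(z_j-\bar z),\quad 1\le j\le N.$$

**Step 2.** Set $\mathcal W=\{u:\|u-w^{(0)}\|_{V^{-1}}\le B\}$, $u_1=w^{(0)}$, $Z_0(s,k)=2^{-k-1}$ and $\tau=B/(\bar\lambda\sqrt N)$.

**Step 3.** For $j=1,\dots,N$, let $a_j(s,k)$ maximize $f(s,a,u_j)$ over $\mathcal A_k(s)$. Put $x_j(s,k)=\lambda_k\phi(s,a_j(s,k))/\rho_k$, or $x_j(s,k)=0$ if $\mathcal A_k(s)$ is empty. Compute

$$g_j=\frac{\sum_k\int Z_{j-1}x_j\,dP}{\sum_k\int Z_{j-1}\,dP},\qquad u_{j+1}=\mathrm{Proj}_{\mathcal W}(u_j-\tau Vg_j),$$

$$Z_j=Z_{j-1}\exp\Big\{\frac{x_j^\top(u_j-w^{(j)})-\lambda_k^2}{N}\Big\}.$$

The projection is in the norm $\|\cdot\|_{V^{-1}}$.

**Step 4.** Set $\bar w=N^{-1}\sum_{j=1}^Nu_j$ and

$$b(s,a)=10\,\rho_{k(s,a)}\lambda_{k(s,a)},\qquad \underline f(s,a)=f(s,a,\bar w)-b(s,a).$$

**Output:** $\underline f$ and the following policy $\widehat\pi$. At state $s$, find a maximizer $a^\dagger$ of $\underline f(s,\cdot)$, draw $j$ uniformly from $\{1,\dots,N\}$, and take the action $a_j(s,k(s,a^\dagger))$.

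For a cohort of $m$ patients, Step 3 uses $Nm(\bar k+1)$ maximizations over actions.

### 3.2 Dynamic Treatment Regimes

With $T$ stages and a terminal reward $R$, let $H_t$ be the history. Let $S_t$ be the summary of $H_t$ that enters the basis $\phi_t(S_t,a)$, with $S_1=H_1$.

We keep the backward induction of Zhou et al. Starting from $Y_T=R$, apply Algorithm 1 at stage $t$ to the response $Y_t$, with reference law $P_t$ and level $\alpha/T$. Then pass back the pseudo-reward $Y_{t-1}=\max_a\underline f_t(S_t,a)$.

## 4 THEORY

We state the single-stage results here and give extensions in Appendix A. Probabilities are conditional on the design $(s_i,a_i)_{i\le n}$, and $c$ denotes a universal constant.

**Assumption 1.**

(i) The rewards are independent $\mathcal N(\phi_i^\top w_0,\sigma^2)$, with $\sigma$ known.

(ii) The basis is bounded and $\Lambda$ is invertible.

(iii) The action space is finite, of any size, and $P$ does not depend on the rewards.

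The first proposition supplies the independent copies.

**Proposition 1.** *Under Assumption 1, $w^{(0)},\dots,w^{(N)}$ are independent, with $w^{(0)}\sim\mathcal N(w_0,2V)$ and $w^{(j)}\sim\mathcal N(w_0,2NV)$ for $j\ge1$. The event $\mathcal E=\{w_0\in\mathcal W\}$ has probability at least $1-\alpha/2$.*

The second controls the shortfall

$$\delta(s)=\Big\{\max_a\underline f(s,a)-Q(s,\widehat\pi)\Big\}_+ .$$

**Proposition 2.** *Under Assumption 1, on $\mathcal E$,*

$$\mathbb E\Big[\,P\{\delta>0\}+\rho^{-2}\!\int\delta^2dP\ \Big|\ w^{(0)}\Big]\le e^{-\ell}.$$

*The same holds if $\rho$ is replaced throughout the algorithm and this display by any fixed positive number.*

We can now state the main result.

**Theorem 1.** *Under Assumption 1, the following hold together with probability at least $1-\alpha$.*

*(a) We have $\|\bar w-w_0\|_{V^{-1}}\le2B$. For every state outside a set of $P$-mass at most $\gamma$, and for every action,*

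$$Q(s,a)-Q(s,\widehat\pi)\le\phi(s,a)^\top(w_0-\bar w)+b(s,a).$$

*(b) For every $\nu\in\mathcal P_\gamma(P)$ and every policy $\pi$, with $C=C(\nu,\pi)$,*

$$\mathrm{Reg}(\nu,\pi)\le\mathbb E_{\nu,\pi}[Q-\underline f]+\rho\le42\,\sigma\sqrt{\frac{Cp}{n}\log\frac{eC}{\alpha\gamma}}.$$

Part (b) has the form of the theorem of Zhou et al., with $\underline f$ in place of $f_L$. For an action with standard deviation near $\rho$, the penalty is $O(\sqrt\ell)$ standard deviations instead of $\sqrt p$. The shift $w_0-\bar w$ can still have size $\sqrt p$, but it points in one direction for all patients. By (1), its average effect is only of order $\sigma\sqrt{Cp/n}$ for fixed $\alpha$.

Taking $\gamma=1$ gives $\bar c\sqrt{p/n}$ with a constant free of $p$, $n$ and $K$. Taking $\gamma<1/m$ for a cohort of $m$ patients makes part (a) hold for every one of them. The population and comparator may be chosen after seeing the data.

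The patientwise bound also gives fast rates. Let $\Delta(s)$ be the gap between the best and second best mean rewards at $s$. Let $\widetilde\pi$ take the action to which $\widehat\pi$ gives probability above $1/2$, if one exists, and follow $\widehat\pi$ otherwise.

**Corollary 1.** *Suppose also that $0\le Q\le1$. With probability at least $1-\alpha$, every policy $\pi$ satisfies*

$$\int\{Q(s,\pi)-Q(s,\widehat\pi)\}_+^2\,dP\le\varepsilon_\pi^2:=c\,C(P,\pi)\frac{\sigma^2p}{n}\Big(\ell+\log_+\frac1\rho\Big).$$

*On the same event, for every $t>0$, the average regret of $\widetilde\pi$ under $P$ is at most*

$$2\varepsilon_{\pi^*}P\{\Delta\le t\}^{1/2}+4\varepsilon_{\pi^*}^2/t.$$

Finally, we show that the dependence on $\gamma$ and the use of the reference law are both necessary.

**Theorem 2.** *Consider the toy example with Gaussian errors, $n\ge p$ and $\gamma=(2/3)^d$.*

*(a) For every $C\ge1$, there are a design and a value of $\theta$ such that $\nu_\zeta\in\mathcal P_\gamma(P)$ and $C(\nu_\zeta,\pi^*)=C$ for all $\zeta$, and the following holds. For every learning rule there is a $\zeta$ for which, with probability above $0.1$,*

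$$\mathrm{Reg}(\nu_\zeta,\pi^*)\ge\frac\sigma{20}\sqrt{\frac{Cpd}{n}}.$$

*(b) Let $d=p$ and $\theta=\sigma/\sqrt n$. Let the training patients be drawn from $\nu_\zeta$ and treated optimally. Suppose a rule uses only the pairs $(\phi_i,r_i)$ and the current patient's state. Then for some $\zeta$, with probability above $0.1$ over the design, the rewards and the rule's randomness, its average regret under $\nu_\zeta$ is at least $\sigma p/(20\sqrt n)$.*

Part (b) covers every rule based on the BLBM posterior alone, including that of Zhou et al. for any prior, credible level and number of draws. Its parameter depends on $n$, so it limits uniform bounds without contradicting an asymptotic statement at a fixed parameter.

If $C$ is known, using $\sqrt C\rho$ in place of $\rho$ removes $C$ from the logarithm in Theorem 1 (Appendix B.3). When $\log(1/\gamma)$ exceeds $p$, the ellipsoid rule attains order $\sigma p\sqrt{C/n}$. Hence, for fixed $\alpha\le0.1$ and all $\gamma\le2/3$, the minimax regret over populations in $\mathcal P_\gamma(P)$ with coverage $C$ has exact order

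$$\sigma\sqrt{\frac{Cp\,\min\{p,\log(1/\gamma)\}}{n}}.$$

The worst case here includes the basis and the reference law. Rounding $d$ down, and leaving fewer than half of the coordinates unused when $d$ does not divide $p$, changes only constants.

## 5 DISCUSSIONS

The necessary degree of pessimism is governed by the size of the smallest group to be protected. The $\chi^2$ radius is of the right order only for groups that are exponentially small in $p$.

The results have several limitations. Our rule is randomized and assumes a correct mean model. The constants are not optimized, so the gain is one of order in $p$, and we have not tested the method numerically. The nonlinear extension below is only asymptotic, and the multi-stage extension needs a known dominating law at each stage. Removing these last two restrictions is left open.

## References

- Blum, A. and Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. *ITCS*.
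- Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- Hu, Y., Kallus, N. and Uehara, M. (2021). Fast rates for the regret of offline reinforcement learning. *COLT*.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kim, M., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *JASA*.
- Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Li, G., Ma, C. and Srebro, N. (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*.
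- Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.
- Neufeld, A., Dharamshi, A., Gao, L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *JMLR*.
- Nguyen-Tang, T. and Arora, R. (2024). On the statistical complexity of offline decision-making. *ICML*.
- Nguyen-Tang, T., Yin, M., Gupta, S., Venkatesh, S. and Arora, R. (2023). On instance-dependent bounds for offline reinforcement learning with linear function approximation. *AAAI*.
- Noarov, G., Ramalingam, R., Roth, A. and Xie, S. (2023). High-dimensional prediction for sequential decision making. Preprint.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
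- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Xiong, W., Zhong, H., Shi, C., Shen, C., Wang, L. and Zhang, T. (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation. *ICLR*.
- Zanette, A., Wainwright, M. and Brunskill, E. (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
- Zhang, R., Zhang, X., Qi, Z., Wu, Y. and Xu, Y. (2025). POLAR: a pessimistic model-based policy learning algorithm for dynamic treatment regimes. arXiv:2506.20406.
- Zhou, Y., Qi, Z., Shi, C. and Li, L. (2023). Optimizing pessimism in dynamic treatment regimes: a Bayesian learning approach. *AISTATS*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A ADDITIONAL THEORETICAL RESULTS

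### A.1 Theory for Dynamic Treatment Regimes

Pseudo-rewards are rarely Gaussian, so we first record a variant of Step 1. Our upper bounds use only the independence of the copies and the inequalities

$$\mathbb Ee^{x^\top(w^{(0)}-w_0)}\le e^{\|x\|_V^2},\qquad \mathbb Ee^{x^\top(w^{(j)}-w_0)}\le e^{N\|x\|_V^2}\quad(j\ge1,\ x\in\mathbb R^p). \tag{2}$$

Suppose the errors are independent and $\sigma$-sub-Gaussian. Suppose also that the design splits into $N+1$ parts with Gram matrices $\Lambda_0\succeq\Lambda/4$ and $\Lambda_j\succeq\Lambda/(4N)$. The least squares estimates from these parts then satisfy (2) with $\sigma^2$ replaced by $2\sigma^2$.

Such a split exists whenever $h=\max_i\phi_i^\top\Lambda^{-1}\phi_i$ satisfies $(N+1)pe^{-1/(16Nh)}<1$. To see this, assign each observation independently to part $0$ with probability $1/2$, and to each other part with probability $1/(2N)$. By the matrix Chernoff bound (Tropp, 2012), each required inequality fails with probability at most $pe^{-1/(16Nh)}$.

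**Assumption A1.**

(i) The stages use independent data sets of size $n$.

(ii) Given the output of the later stages, $Q_t:=\mathbb E(Y_t|H_t,A_t)$ is linear in $\phi_t(S_t,A_t)$ at all histories and actions. The regression satisfies Assumption 1 or the variant above, with $\sigma$ adjusted accordingly.

(iii) For $t\ge2$, the law of $S_t$ given any $(H_{t-1},A_{t-1})$ belongs to $\mathcal P_\gamma(P_t)$.

Parts (i) and (ii) correspond to the multi-stage assumptions of Zhou et al. Part (iii) is additional. It holds when transition densities relative to $P_t$ are bounded by $1/\gamma$, and this bound enters the regret only logarithmically.

**Theorem A1.** *Under Assumption A1, the following holds with probability at least $1-\alpha$. For every initial law $\nu\in\mathcal P_\gamma(P_1)$ and every regime $\pi$, the regret against $\pi$ is at most*

$$42\,\sigma\sum_{t=1}^T\sqrt{\frac{C_tp}{n}\log\frac{eC_tT}{\alpha\gamma}},$$

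*where $C_t$ is the coefficient (1) for the law of $(S_t,A_t)$ under $\nu$ and $\pi$.*

### A.2 An Unknown Population

Let $S_1,\dots,S_{m-1}$ be independent states from $P$, independent of $\mathcal D_n$. To treat a new state $s$, run Algorithm 1 with the empirical law of $S_1,\dots,S_{m-1},s$, and use its output at $s$.

**Corollary A1.** *Under Assumption 1, fix a policy $\pi$ and a subgroup $G$ with $P(G)\ge\gamma$. Let $\nu=P(\cdot|G)$ and $C=C(\nu,\pi)$. If $m\ge p/\gamma$, this rule satisfies*

$$\mathbb E[\mathrm{Reg}(\nu,\pi)\mid\mathcal E]\le49\,\sigma\sqrt{\frac{Cp}n\log\frac{eC}{\alpha\gamma}}.$$

*If $0\le Q\le1$, the first bound of Corollary 1 holds in expectation given $\mathcal E$, with an additional term $cB^2/m$.*

### A.3 Smooth Nonlinear Models

Let $Q=f(\cdot,\cdot,w_0)$, where $\nabla_wf$ is bounded and Lipschitz in $w$, uniformly in $(s,a)$. Suppose an estimator satisfies $\sqrt n(\widehat w-w_0)\Rightarrow\mathcal N(0,\mathcal I^{-1})$, as in the regular models of Zhou et al. Suppose an independent pilot sample gives $\check w=w_0+O_P(n^{-1/2})$ and a consistent positive definite estimate $\check{\mathcal I}$ of $\mathcal I$.

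Set $\phi=\nabla_wf(\cdot,\cdot,\check w)$, $\Lambda=n\check{\mathcal I}$ and $\sigma^2=2$. Run Algorithm 1 on the affine model $f(\cdot,\cdot,\check w)+\phi^\top(w-\check w)$, replacing $\widehat w$ by a draw $\widetilde w\sim\mathcal N(\widehat w,\Lambda^{-1})$.

**Corollary A2.** *For fixed $p$ and $n\to\infty$, the conclusions of Theorem 1 hold with unconditional probability at least $1-\alpha-o(1)$. The regret bounds acquire an additional $O_P(n^{-1})$ term that is uniform in $s$, $a$, $\nu$ and $\pi$.*

## B PROOFS

### B.1 Proof of Proposition 1

The copies are jointly Gaussian with mean $w_0$. The vectors $\widehat w+z_0$ and $\widehat w-z_0$ are uncorrelated, each with covariance $2V$. For $i,j\ge1$,

$$\mathrm{Cov}(w^{(i)},w^{(j)})=2V+2N(1\{i=j\}-1/N)V=2NV\,1\{i=j\}.$$

This proves independence and (2).

Let $\xi=(2V)^{-1/2}(w^{(0)}-w_0)$, and let $\xi'$ be an independent standard Gaussian vector. By (2),

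$$\mathbb Ee^{|\xi|^2/4}=\mathbb Ee^{\xi^\top\xi'/\sqrt2}\le\mathbb Ee^{|\xi'|^2/4}=2^{p/2}.$$

By Markov's inequality, $|\xi|^2\le2p+4\log(2/\alpha)=B^2/2$ with probability at least $1-\alpha/2$. This is the event $\mathcal E$. ∎

### B.2 Proof of Proposition 2

Condition on a value of $w^{(0)}$ for which $\mathcal E$ holds. Let $\mathcal F_j$ be generated by $w^{(1)},\dots,w^{(j)}$. Then $u_j$, $x_j$ and $g_j$ are $\mathcal F_{j-1}$-measurable, and

$$\|x_j(s,k)\|_V\le\lambda_k,\qquad\|g_j\|_V\le\bar\lambda,\qquad\|u_j-w_0\|_{V^{-1}}\le2B.$$

**Step 1: the common parameter.** Since $w_0\in\mathcal W$, projection gives

$$\|u_{j+1}-w_0\|_{V^{-1}}^2\le\|u_j-w_0\|_{V^{-1}}^2-2\tau g_j^\top(u_j-w_0)+\tau^2\bar\lambda^2.$$

Summing and using $\|u_1-w_0\|_{V^{-1}}\le B$, we obtain on every sample path

$$\frac1N\sum_{j=1}^Ng_j^\top(u_j-w_0)\le\frac{B^2}{2\tau N}+\frac{\tau\bar\lambda^2}2=\frac{B\bar\lambda}{\sqrt N}\le\frac12. \tag{3}$$

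**Step 2: the total weight.** Let $y_j=x_j^\top(u_j-w_0)/N$. Then $|y_j|\le2B\bar\lambda/N\le N^{-1/2}$. By (2),

$$\mathbb E\big[e^{\pm x_j^\top(w^{(j)}-w_0)/N}\mid\mathcal F_{j-1}\big]\le e^{\lambda_k^2/N}. \tag{4}$$

Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E[Z_j\mid\mathcal F_{j-1}]\le Z_{j-1}e^{y_j}\le Z_{j-1}(1+y_j+1/N).$$

Put $\Omega_j=\sum_k\int Z_j\,dP$. Summing over $k$ and integrating over $s$ yields

$$\mathbb E[\Omega_j\mid\mathcal F_{j-1}]\le\Omega_{j-1}\exp\Big\{\frac{1+g_j^\top(u_j-w_0)}N\Big\}.$$

Hence $\Omega_j\exp[-N^{-1}\sum_{i\le j}\{1+g_i^\top(u_i-w_0)\}]$ is a nonnegative supermartingale starting at $\Omega_0\le1$. Together with (3), this gives

$$\mathbb E\,\Omega_N\le e^{3/2}. \tag{5}$$

**Step 3: individual overvaluation.** Define

$$O_k(s)=\frac1N\sum_jx_j^\top(u_j-w_0),\qquad Y(s,k)=\exp\Big\{\frac1N\sum_jx_j^\top(w^{(j)}-w_0)-\lambda_k^2\Big\}.$$

By (4), $\mathbb EY(s,k)\le1$ for every $(s,k)$. Also, $e^{O_k-2\lambda_k^2}=2^{k+1}Z_NY$. The Cauchy–Schwarz inequality and (5) give

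$$\mathbb E\int e^{O_k/2-\lambda_k^2}\,dP\le2^{(k+1)/2}e^{3/4}. \tag{6}$$

**Step 4: the shortfall.** Fix $s$, and let $k=k(s,a^\dagger)$. Since $a^\dagger\in\mathcal A_k(s)$, we have $f(s,a_j(s,k),u_j)\ge f(s,a^\dagger,u_j)$ for every $j$. As $f$ is affine in its parameter,

$$Q(s,\widehat\pi)=\frac1N\sum_jf(s,a_j(s,k),u_j)-\frac{\rho_k}{\lambda_k}O_k(s)\ge f(s,a^\dagger,\bar w)-\frac{\rho_k}{\lambda_k}O_k(s).$$

Write $t_k=O_k-10\lambda_k^2$. Because $\lambda_k\ge1$, it follows that $\delta(s)\le2^k\rho\,(t_k)_+$ for this $k$.

For $t\ge0$ we have $1+t^2\le2.4e^{t/2}$. Bounding the selected term by the sum over all $k$,

$$1\{\delta>0\}+\delta^2/\rho^2\le2.4\sum_k4^ke^{t_k/2}.$$

By (6) and $\lambda_k^2=\ell+k$, the expected integral of the right side is at most

$$2.4\sqrt2\,e^{3/4}e^{-4\ell}\sum_{k\ge0}(4\sqrt2\,e^{-4})^k\le9e^{-4\ell}\le e^{-\ell},$$

where the last step uses $\ell\ge1$. The argument did not use the value of $\rho$. It is also unchanged if $f$ has a known offset depending on $(s,a)$. ∎

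### B.3 Proof of Theorem 1

We have $e^{-\ell}\le\alpha\gamma/2$. By Propositions 1 and 2 and Markov's inequality, with probability at least $1-\alpha$ both $\mathcal E$ and

$$P\{\delta>0\}+\rho^{-2}\int\delta^2dP\le\gamma \tag{7}$$

hold. Work on this event, and let $v=w_0-\bar w$. Since $\bar w\in\mathcal W$, we have $\|v\|_{V^{-1}}\le2B$. For all $s$ and $a$,

$$Q(s,a)-Q(s,\widehat\pi)\le Q(s,a)-\underline f(s,a)+\delta(s)=\phi(s,a)^\top v+b(s,a)+\delta(s). \tag{8}$$

This proves (a).

For (b), we average the three terms in (8). First, Cauchy–Schwarz and (7) give $\int\delta\,d\nu\le\rho$.

Second, by (1) and $B^2\le12p\ell$,

$$\mathbb E_{\nu,\pi}(\phi^\top v)^2\le4CB^2\sigma^2/n\le48C\ell\rho^2. \tag{9}$$

Third, (1) implies $\mathbb E_{\nu,\pi}\mathrm{sd}^2\le C\rho^2$. Since $4^{k(s,a)}\le1+4\,\mathrm{sd}(s,a)^2/\rho^2$,

$$\mathbb E_{\nu,\pi}4^{k(S,A)}\le5C. \tag{10}$$

The Cauchy–Schwarz and Jensen inequalities then give

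$$\mathbb E_{\nu,\pi}b\le10\rho\sqrt{5C\{\ell+\log_4(5C)\}}\le34\rho\sqrt{C(\ell+\log C)}. \tag{11}$$

Adding the three bounds and using $1+\sqrt{48}+34\le42$ proves (b).

If the algorithm uses $\sqrt C\rho$ in place of $\rho$, the right side of (10) becomes $5$. The same calculation then gives $42\sigma\sqrt{Cp\ell/n}$ for all pairs $(\nu,\pi)$ with coefficient at most $C$. ∎

### B.4 Proof of Corollary 1

Work on the event of Section B.3. The left side of (8) is at most one, so we may replace $\phi^\top v$ by $\min(1,|\phi^\top v|)$ and $b$ by $\min(1,b)$.

Let $k=k(s,a)$. If $\rho_k\le1$, then $k\le\log_2(1/\rho)$. Otherwise $1\le\rho_k^2\ell$. In both cases,

$$\min(1,b)^2\le c\,4^k\rho^2\{\ell+\log_+(1/\rho)\}.$$

Square the positive part of (8) and average. Jensen's inequality with (7), (9) and (10) proves the first claim.

Let $e(s)=Q(s,\pi^*)-Q(s,\widehat\pi)$. An action with probability above $1/2$ has regret at most $2e(s)$. If $e(s)<\Delta(s)/2$, the optimal action has probability above $1/2$. The regret of $\widetilde\pi$ at $s$ is therefore at most

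$$2e(s)\,1\{e(s)\ge\Delta(s)/2\}\le2e(s)\,1\{\Delta(s)\le t\}+4e(s)^2/t.$$

Integrating and applying Cauchy–Schwarz completes the proof. ∎

### B.5 Proof of Theorem 2

For (a), add auxiliary states of $P$-mass zero whose features are multiples of the coordinate vectors. Use them to form a design with $\Lambda=(n/C)I$, and let $\theta=\sigma\sqrt{C/n}$. The claims about $\nu_\zeta$ follow from Section 2.2.

For (b), the training features are independent and uniform on $\{-1,1\}^p$, whatever the value of $\zeta$. In both parts, then, the law of the design seen by the rule does not depend on $\zeta$, and $\theta^2\Lambda_{ii}=\sigma^2$ for every coordinate.

Draw $\zeta$ uniformly. Generate a new state from $\nu_\zeta$ by choosing a uniform block $l$ and a uniform subset $F\subseteq\{1,\dots,d\}$. Set $z_i=0$ on $F$ and $z_i=-\zeta_{l,i}$ elsewhere.

Fix $i\in F$. Condition on $l$, $F$, the training features, and all coordinates of $\zeta$ except $\zeta_{l,i}$. The new state is now fixed, while $\zeta_{l,i}$ remains uniform. Its two values give Gaussian reward vectors whose means are $2\sigma$ apart. Any rule therefore chooses $a_i\ne\zeta_{l,i}$ with probability at least $\Phi(-1)>0.158$, where $\Phi$ is the standard normal distribution function.

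Each such error costs $2\theta\sqrt{p/d}$, and $\mathbb E|F|=d/2$. Hence $X=\mathrm{Reg}(\nu_\zeta,\pi^*)/(\theta\sqrt{pd})$ lies in $[0,1]$ and has mean above $0.158$. It follows that $\mathbb P(X\ge0.05)>0.1$, and so the same is true for some fixed $\zeta$. Substituting $\theta$ proves both parts. ∎

### B.6 Proof of Theorem A1

Apply Section B.3 at each stage with level $\alpha/T$, conditionally on the later stages. The $T$ events hold together with probability at least $1-\alpha$.

Let $U_t=\max_a\underline f_t(\cdot,a)$. For any regime $\pi'$, the definition of the pseudo-rewards gives the telescoping identity

$$\mathbb E_{\nu,\pi'}R-\mathbb E_\nu U_1(S_1)=\sum_{t=1}^T\mathbb E_{\nu,\pi'}[Q_t(S_t,A_t)-U_t(S_t)].$$

For $\pi'=\pi$, the $t$th term is at most $\mathbb E_{\nu,\pi}[Q_t-\underline f_t]$.

For $\pi'=\widehat\pi$, the $t$th term is at least $-\mathbb E_{\nu,\widehat\pi}\delta_t(S_t)$. This is at least $-\rho$, by (7) and Cauchy–Schwarz. Here we use $\nu\in\mathcal P_\gamma(P_1)$ when $t=1$, and Assumption A1(iii) otherwise.

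Subtract the two identities and apply (9) and (11) at each stage. ∎

### B.7 Proof of Corollary A1

Let $S_m\sim P$ be the new state. All expectations are conditional on $\mathcal E$, which is independent of the cohort.

The algorithm is symmetric in $S_1,\dots,S_m$. The expected regret at $S_m$, multiplied by $1_G(S_m)$, therefore equals the expected cohort average of the same quantity. We bound this average using (8), and divide by $P(G)$.

The penalty contributes at most (11). By Proposition 2 and Cauchy–Schwarz, the shortfall contributes at most $\rho$. With $\phi_\pi(s)=\sum_a\pi(a|s)\phi(s,a)$, the linear term contributes at most

$$2B\,\mathbb E\Big\|\frac{\sum_i1_G(S_i)\phi_\pi(S_i)}{mP(G)}\Big\|_V\le2B\Big\{\sigma\sqrt{\frac Cn}+\sqrt{\frac{C\rho^2}{mP(G)}}\Big\}\le2\sqrt{48C\ell}\,\rho.$$

The first inequality separates the mean and the variance, and the second uses $mP(G)\ge p$. Adding the three terms proves the first claim.

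For the second claim, let $C=C(P,\pi)$ and repeat Section B.4 on the cohort. Only the linear term needs a new argument, because $v$ depends on the cohort.

Draw $A_i\sim\pi(\cdot|S_i)$. The function $\psi(x)=\min(1,x^2)$ is 2-Lipschitz. Symmetrization and the Rademacher contraction inequality (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|v\|_{V^{-1}}\le2B}\frac1m\sum_i\psi\{\phi(S_i,A_i)^\top v\}\le48C\ell\rho^2+8B\sqrt{C\rho^2/m}.$$

The last term is at most $4C\rho^2+4B^2/m$. ∎

### B.8 Proof of Corollary A2

Condition on the pilot sample. The vector $\sqrt n(\widetilde w-w_0)$ is the sum of $\sqrt n(\widehat w-w_0)$ and an independent $\mathcal N(0,\check{\mathcal I}^{-1})$ vector. Replacing $\check{\mathcal I}$ by $\mathcal I$ changes its law by $o_P(1)$ in total variation.

After this replacement, weak convergence implies pointwise convergence of the density to that of $\mathcal N(0,2\mathcal I^{-1})$, because the Gaussian kernel is bounded and continuous. Scheffé's lemma gives convergence in total variation. Thus the conditional law of $\widetilde w$ is within $o_P(1)$ of $\mathcal N(w_0,V)$, where $V=2\Lambda^{-1}$.

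Under that Gaussian law, Sections B.1–B.3 apply to the affine model evaluated at $w_0$. By Taylor's theorem, this model differs from $Q$ by $O_P(|\check w-w_0|^2)=O_P(n^{-1})$, uniformly in $(s,a)$. ∎
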